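# Ball-relaxed CQ Methods for Inconsistent Split Feasibility Problems with Smooth Strongly Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ball-relaxed CQ methods replace each level set of a strongly convex function by a ball containing it. We ask whether they still converge when the problem has no solution. We study the multiple-sets split feasibility problem with multiple output sets in Hilbert spaces, with a constant step-size. The level functions are strongly convex, have Lipschitz gradients, take negative values, and have condition number at most $\kappa$.

When the output projections are exact and each input ball is built at the previous projection, the method converges weakly on every instance if and only if $\kappa\le2$. Its half-space counterpart can cycle even for a disc.

For arbitrary $\kappa$, we build each ball at a suitably weighted running average of earlier projections. All input and output sets can then be relaxed without reducing the step-size range, and an anchored version converges strongly to the fixed point of the exact method nearest to the anchor. If no common point of the input sets globally minimizes the output residual, the unanchored version converges linearly. For the closed step-size range, the bound on the averaging weight in this last result cannot be increased.

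**Keywords:** Split feasibility problem; Inconsistent constraints; Ball relaxation; Condition number; Strong convergence

**MSC:** 47H09; 47J25; 65K05; 90C25

## 1. Introduction

The split feasibility problem of Censor and Elfving [7] asks for a point of a closed convex set $C$ whose image under a bounded linear operator $T$ lies in a closed convex set $Q$. In 2002, Byrne [6] proposed the CQ algorithm

$$x_{k+1}=P_C\big(x_k-\tau T^*(I-P_Q)Tx_k\big),\qquad 0<\tau<2/\|T\|^2. \tag{1.1}$$

This method tolerates inconsistent data. If $C$ is bounded, it converges weakly to a minimizer of $\operatorname{dist}(Tx,Q)$ over $C$, whether or not the minimum is zero.

When $C=\{c\le0\}$, the projection $P_C$ rarely has a closed form. In 2004, Yang [16] replaced $C$ by a half-space containing it. For a $\varrho$-strongly convex function $c$, Yu, Zhan and Wang [17] used the smaller super set

$$\widetilde C(b)=\Big\{y: c(b)+\langle\xi,y-b\rangle+\frac\varrho2\|y-b\|^2\le0\Big\},\qquad \xi\in\partial c(b), \tag{1.2}$$

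with *base point* $b=x_k$. This set is a ball, and setting $\varrho=0$ recovers Yang's half-space.

Reich, Truong and Mai [13] introduced problems with several output sets. In 2024, Taddele, Sriwongsa and Kaewkhao [14] applied the balls (1.2) to the multiple-sets split feasibility problem with multiple output sets (MSSFPMOS): find a point of

$$\Omega=\Big(\bigcap_{i=1}^sC_i\Big)\cap\Big(\bigcap_{j=1}^rT_j^{-1}(Q_j)\Big). \tag{1.3}$$

Here $T_j:H\to H_j$ are bounded linear operators between real Hilbert spaces, not all zero. The exact iteration underlying their method is $x_{k+1}=Ux_k$, where

$$U=\sum_i\alpha_iP_{C_i}S,\qquad S=I-\tau\sum_j\delta_jT_j^*(I-P_{Q_j})T_j, \tag{1.4}$$

and each family of positive weights sums to one. They replace every set by a ball and add inertia, a self-adaptive step and an anchor $u$, with limit $P_\Omega u$.

Put $\Lambda=\|\sum_j\delta_jT_j^*T_j\|$ and $F=\operatorname{Fix}U$. For bounded $C_i$ and $0<\tau<2/\Lambda$, the set $F$ is nonempty, and it equals $\Omega$ whenever $\Omega\ne\emptyset$ (Lemma 3.3). For $s=1$, it is the set of minimizers over $C_1$ of the output residual $f(x)=\frac12\sum_j\delta_j\operatorname{dist}(T_jx,Q_j)^2$.

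The theorems of [14, 17] assume consistency, and the conclusion of [14] is the same for balls and for half-spaces. This suggests a question.

> *Does the curvature of the balls give a convergence property that half-spaces lack? In particular, do the balls preserve the convergence of the exact iteration when $\Omega=\emptyset$?*

The usual Fejér argument is unavailable, because a point of $F$ need not be fixed by the relaxed operators. We answer the question for constant steps and for smooth strongly convex level functions that take negative values and have condition number at most $\kappa$. Some statements use the gap condition

$$\Big(\bigcap_iC_i\Big)\cap\operatorname{Fix}S=\emptyset. \tag{1.5}$$

Since $\operatorname{Fix}S=\operatorname{argmin}_H f$, this holds, for example, when $\Omega=\emptyset$ but the output constraints alone are consistent. Our results are as follows.

1. Suppose that the output projections are exact, each input ball is built at its previous projection, and $\tau<2/\Lambda$. Weak convergence to a point of $F$ holds for all instances **if and only if $\kappa\le2$**. Under (1.5), the convergence is strong for $\kappa\le2$ and linear for $\kappa<2$. With half-spaces, it can fail for a disc (Theorem 4.2 and Example 6.1).

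2. Let each base point move towards its latest projection with weight $\gamma\in(0,2)$, where **$\kappa\gamma(4-\gamma)<4$**. Then all input and output sets may be relaxed. For every $\tau<2/\Lambda$, the anchored method converges strongly to $P_Fu$. Under (1.5), the unanchored method converges linearly for every $\tau\le2/\Lambda$ (Corollary 3.7).

3. The last statement is false whenever $\kappa\gamma(4-\gamma)>4$, by a counterexample with $\tau=2/\Lambda$. For the unanchored half-space method, no fixed $\gamma$ works on all instances (Section 6).

Projection methods for inconsistent problems are surveyed in [8]. Butnariu et al. [5] treat inconsistent subgradient projections in Euclidean space by controlling the relaxation parameters. The closest methods that use balls are those of Lin and Han [11] and the moving balls method [1, 4]. They use *inner* balls, start from feasible points, and decrease an objective function. Zhang and Lan [18] linearize constraints at averaged points, with steps that depend on, or adapt to, the optimal multiplier. Liu and Grimmer [12] exploit smoothness and strong convexity of sets through gauges, which require interior points.

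Here the balls are the outer balls (1.2), the starting points are arbitrary, and $\tau$ and $\gamma$ do not depend on the size of the inconsistency. No objective function is needed, so the analysis also covers limit cycles of cyclic projections. The bookkeeping in Section 3 follows the storage-function idea of Willems [15].

Section 2 collects the tools. Section 3 treats averaged base points, and Section 4 treats the undamped method. Section 5 gives an application, and Section 6 gives the counterexamples.

## 2. Preliminaries

All spaces are real Hilbert spaces. Linear convergence means that the error is bounded by a geometric sequence with ratio less than one.

**Lemma 2.1.** [3] *Let $U:H\to H$ be nonexpansive.*

1. *The set $\operatorname{Fix}U$ is closed and convex. It is nonempty if $U$ has bounded range.*
2. *If $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$, then $Ux=x$.*
3. *Let $A\subseteq H$ be nonempty. If $\|x_k-z\|$ converges for every $z\in A$ and all weak cluster points of $\{x_k\}$ lie in $A$, then $\{x_k\}$ converges weakly to a point of $A$.*

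**Lemma 2.2.** [10] *Let $V_k,\phi_k\ge0$ and $\upsilon_k\in(0,1)$, with $\sum\upsilon_k=\infty$. Suppose that*

$$V_{k+1}\le(1-\upsilon_k)V_k+\upsilon_k\mu_k,\qquad V_{k+1}\le V_k-\phi_k+\varphi_k,$$

*where $\varphi_k\to0$. If $\limsup_m\mu_{k_m}\le0$ along every subsequence with $\phi_{k_m}\to0$, then $V_k\to0$.*

**Definition 2.3.** Let $\kappa\ge1$. A differentiable function $c$ with a given strong convexity modulus $\varrho>0$ is *of class $\kappa$* if $\nabla c$ is $\kappa\varrho$-Lipschitz and $\min c<0$.

The condition $\min c<0$ only excludes level sets that are empty or consist of one point. Dividing $c$ by $\varrho$ changes neither $K=\{c\le0\}$ nor the balls (1.2). We therefore take $\varrho=1$ and write

$$m_b(y)=c(b)+\langle\nabla c(b),y-b\rangle+\tfrac12\|y-b\|^2,\qquad\widetilde K(b)=\{m_b\le0\}.$$

Strong convexity and the descent lemma give

$$m_b(y)\le c(y)\le m_b(y)+\tfrac{\kappa-1}2\|y-b\|^2. \tag{2.1}$$

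The ball $\widetilde K(b)\supseteq K$ has centre $b-\nabla c(b)$. Its radius satisfies

$$R(b)=\sqrt{\|\nabla c(b)\|^2-2c(b)}=\sqrt{-2\min m_b}\ge R_0:=\sqrt{-2\min c}>0.$$

**Lemma 2.4.** *Let $c$ be of class $\kappa$. Put $p=P_{\widetilde K(b)}w$, $p^*=P_Kw^*$, $\nu=w-p$ and $\nu^*=w^*-p^*$, and let*

$$\Phi(y)=c(y)-c(p^*)-\langle\nabla c(p^*),y-p^*\rangle.$$

1. *The multiplier $\lambda=\|\nu\|/R(b)$ satisfies $\lambda\le\operatorname{dist}(w,K)/R_0$ and*
$$\langle\nu,y-p\rangle=\lambda\big(m_b(y)-\tfrac12\|y-p\|^2\big)\quad\text{for all }y.$$
2. *There is a multiplier $\lambda^*\ge0$, depending only on $w^*$ and positive exactly when $w^*\notin K$, such that*
$$\langle\nu-\nu^*,p-p^*\rangle\ge\lambda^*\big(\Phi(p)-c(p)\big).$$
3. $\|p-P_Kw\|^2\le(\kappa-1)\|p-b\|^2$.

*Proof.* (1) The formula for projection onto a ball gives $\nu=\lambda\nabla m_b(p)$ and $\lambda m_b(p)=0$. Expanding the quadratic $m_b$ at $p$ yields the identity. The bound on $\lambda$ follows from $K\subseteq\widetilde K(b)$.

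(2) Slater's condition gives $\lambda^*\ge0$ with $\nu^*=\lambda^*\nabla c(p^*)$ and $\lambda^*c(p^*)=0$. We take $\lambda^*=0$ if $w^*\in K$. Hence $\langle\nu^*,p-p^*\rangle=\lambda^*(c(p)-\Phi(p))$. Moreover, $\langle\nu,p-p^*\rangle\ge0$ because $p^*\in\widetilde K(b)$.

(3) Taking $w^*=w$ in (2) gives $-\|p-p^*\|^2\ge\lambda^*(\Phi(p)-c(p))$. If $\lambda^*=0$, then $p=p^*$. Otherwise, by (2.1),

$$\tfrac12\|p-p^*\|^2\le\Phi(p)\le c(p)\le\tfrac{\kappa-1}2\|p-b\|^2.\qquad∎$$

We shall use the bounds $\frac12\|y-p^*\|^2\le\Phi(y)\le\frac\kappa2\|y-p^*\|^2$ without further comment.

## 3. The Proposed Algorithm with Convergence Analysis

Let $J_1$ and $J_2$ be disjoint index sets for the input and output constraints.

**Assumption 3.1.**

- (a1) Every constraint set has the form $\{c\le0\}$ for a function $c$ of class $\kappa$.
- (a2) $\gamma\in(0,2)$ and $\kappa\gamma(4-\gamma)<4$. Equivalently, $0<\gamma<\gamma^*:=2\big(1-\sqrt{1-1/\kappa}\big)$.

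The choice $\gamma=1/\kappa$ always satisfies (a2), and $\gamma=1$ does so when $\kappa<4/3$.

---

**Algorithm 1**

**Step 0.** Choose $\tau\in(0,2/\Lambda]$, $\gamma\in(0,2)$, $\{\upsilon_k\}\subset[0,1)$ and $u,x_0\in H$. Choose an arbitrary base point $b_{l,0}$ for each $l\in J_1\cup J_2$, and set $k=0$.

**Step 1.** Compute
$$p_{j,k}=P_{\widetilde Q_j(b_{j,k})}T_jx_k\quad(j\in J_2),\qquad w_k=x_k-\tau\sum_j\delta_jT_j^*(T_jx_k-p_{j,k}).$$

**Step 2.** Compute
$$p_{i,k}=P_{\widetilde C_i(b_{i,k})}w_k\quad(i\in J_1),\qquad y_k=\sum_i\alpha_ip_{i,k}.$$

**Step 3.** Set
$$x_{k+1}=\upsilon_ku+(1-\upsilon_k)y_k,\qquad b_{l,k+1}=b_{l,k}+\gamma(p_{l,k}-b_{l,k})\quad\text{for all }l.$$
Increase $k$ by one and go to Step 1.

---

Each iteration uses one function value, one gradient and one ball projection per set. Only the following structure of Steps 1 and 2 matters in the proof.

**Definition 3.2.** A *scheme* for sets $K_l\subseteq X_l$, $l=1,\dots,n$, consists of weights $\omega_l>0$ and bounded linear maps

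$$w_l=W_l(x,p_1,\dots,p_{l-1})\in X_l,\qquad y=Y(x,p_1,\dots,p_n)\in H.$$

For arbitrary $x\in H$ and $p_l\in X_l$, put $\nu_l=w_l-p_l$ and

$$D(x,p)=\|x\|^2-\|y\|^2-2\sum_l\omega_l\langle\nu_l,p_l\rangle.$$

The scheme is *dissipative* if $D\ge0$ identically. It is *strictly dissipative* if, for some $\eta>0$,

$$D\ge\eta\Big(\|y-x\|^2+\sum_l\|\nu_l\|^2\Big)\quad\text{identically}.$$

The *exact run* at $x$ successively takes $p_l=P_{K_l}w_l$ and defines $Ux=y$. The *ball version* successively takes $p_{l,k}=P_{\widetilde K_l(b_{l,k})}w_{l,k}$ at $x=x_k$, obtains $y_k$, and then performs Step 3.

For the difference of two exact runs, each term $\langle\nu_l,p_l\rangle$ is nonnegative, by firm nonexpansiveness of projections. Thus $U$ is nonexpansive for every dissipative scheme. We again write $F=\operatorname{Fix}U$.

**Lemma 3.3.** *Algorithm 1 is the ball version of a dissipative scheme whose exact operator is (1.4), and $F\ne\emptyset$. If $\tau<2/\Lambda$, then the scheme is strictly dissipative, and $F=\Omega$ whenever $\Omega\ne\emptyset$.*

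*Proof.* List the output sets first, and take

$$w_j=T_jx,\qquad w_i=w:=x-\tau\sum_j\delta_jT_j^*\nu_j,\qquad y=\sum_i\alpha_ip_i,$$

with $\omega_j=\tau\delta_j$ and $\omega_i=\alpha_i$. We have $T_jx=p_j+\nu_j$ and $\|\sum_j\delta_jT_j^*\nu_j\|^2\le\Lambda\sum_j\delta_j\|\nu_j\|^2$. Therefore

$$\|w\|^2\le\|x\|^2-2\tau\sum_j\delta_j\langle\nu_j,p_j\rangle-\tau(2-\tau\Lambda)\sum_j\delta_j\|\nu_j\|^2. \tag{3.1}$$

Also,

$$\|y\|^2\le\sum_i\alpha_i\|p_i\|^2=\|w\|^2-\sum_i\alpha_i\big(2\langle\nu_i,p_i\rangle+\|\nu_i\|^2\big).$$

Consequently,

$$D\ge\tau(2-\tau\Lambda)\sum_j\delta_j\|\nu_j\|^2+\sum_i\alpha_i\|\nu_i\|^2. \tag{3.2}$$

Since $x-y=\tau\sum_j\delta_jT_j^*\nu_j+\sum_i\alpha_i\nu_i$, both dissipativity claims follow. The sets $C_i$ are bounded, so $F\ne\emptyset$ by Lemma 2.1.

Clearly $\Omega\subseteq F$. Let $\tau<2/\Lambda$, $z\in F$ and $z'\in\Omega$. The difference of their exact runs has $x=y$, and hence $D\le0$. By (3.2), the residuals $\nu_l$ at $z$ equal those at $z'$, which vanish. Thus $T_jz\in Q_j$ and $z=Sz\in C_i$ for all $i,j$. ∎

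The next lemma is where the curvature of the ball is used. It shows that ball projections satisfy the monotonicity inequality of the exact projection up to a telescoping term. Put

$$\theta=\frac1\gamma-\frac12>0,\qquad\varepsilon=\frac{4-\kappa\gamma(4-\gamma)}8\in\Big(0,\frac12\Big).$$

**Lemma 3.4.** *Assume (a2). In the notation of Lemma 2.4, let $b^+=b+\gamma(p-b)$ and $\bar b=(b+b^+)/2$. Then*

$$c(\bar b)+\theta\big(c(b^+)-c(b)\big)\le-\varepsilon\|p-b\|^2, \tag{3.3}$$

*and*

$$\langle\nu-\nu^*,p-p^*\rangle\ge\lambda^*\Big[\theta\big(\Phi(b^+)-\Phi(b)\big)+\frac\varepsilon4\big(\|b-p^*\|^2+\|p-p^*\|^2\big)\Big]. \tag{3.4}$$

*Proof.* Write $e=p-b$. Two applications of the descent lemma give

$$c(\bar b)\le c(b)+\frac\gamma2\langle\nabla c(b),e\rangle+\frac{\kappa\gamma^2}8\|e\|^2,$$

$$\theta\big(c(b^+)-c(b)\big)\le\Big(1-\frac\gamma2\Big)\Big(\langle\nabla c(b),e\rangle+\frac{\kappa\gamma}2\|e\|^2\Big).$$

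The right-hand sides add up to $m_b(p)-\varepsilon\|e\|^2$. Since $m_b(p)\le0$, this proves (3.3).

The function $c-\Phi$ is affine, and $p=\bar b+\theta(b^+-b)$. Hence (3.3) is equivalent to

$$\Phi(p)-c(p)\ge\theta\big(\Phi(b^+)-\Phi(b)\big)+\Phi(\bar b)+\varepsilon\|e\|^2.$$

Moreover, $b=\bar b-\frac\gamma2e$ and $p=\bar b+(1-\frac\gamma2)e$, so

$$\|b-p^*\|^2+\|p-p^*\|^2\le4\|\bar b-p^*\|^2+2\|e\|^2\le\frac4\varepsilon\big(\Phi(\bar b)+\varepsilon\|e\|^2\big).$$

Now (3.4) follows from Lemma 2.4(2). ∎

Given a scheme and $z\in F$, let $w_l^*,p_l^*,\nu_l^*$ be the quantities in the exact run at $z$. Let $\lambda_l^*$ and $\Phi_l$ be as in Lemma 2.4. By linearity,

$$\begin{aligned}D_k&:=D\big(x_k-z,(p_{l,k}-p_l^*)_l\big)\\&=\|x_k-z\|^2-\|y_k-z\|^2-2\sum_l\omega_l\langle\nu_{l,k}-\nu_l^*,p_{l,k}-p_l^*\rangle.\end{aligned} \tag{3.5}$$

**Lemma 3.5.** *Consider the ball version of a strictly dissipative scheme under Assumption 3.1. Suppose that $\{x_k\}$ is bounded and $\upsilon_k\to0$. If $k_m\to\infty$ and $D_{k_m-t}\to0$ for each fixed integer $t\ge0$, then*

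$$x_{k_m+1}-x_{k_m}\to0\quad\text{and}\quad x_{k_m}-Ux_{k_m}\to0.$$

*Proof.* We have $\|p_{l,k}-p_l^*\|\le\|w_{l,k}-p_l^*\|$. Induction on $l$ therefore shows that $\{w_{l,k}\}$, $\{p_{l,k}\}$ and $\{y_k\}$ are bounded. Since $|1-\gamma|<1$, so is $\{b_{l,k}\}$.

Along $k=k_m-t$, for each fixed $t$, strict dissipativity gives $y_k-x_k\to0$ and $\nu_{l,k}\to\nu_l^*$. Hence $x_{k+1}-x_k\to0$. Using $p_{l,k}=w_{l,k}-\nu_{l,k}$ and induction on $l$, we obtain $p_{l,k}-p_{l,k-1}\to0$ along the same indices.

The vectors $e_{l,k}=p_{l,k}-b_{l,k}$ satisfy

$$e_{l,k}=(1-\gamma)e_{l,k-1}+p_{l,k}-p_{l,k-1}.$$

Iterating this identity $N$ times gives $\limsup_m\|e_{l,k_m}\|\le|1-\gamma|^N\sup_k\|e_{l,k}\|$. As $N$ is arbitrary, $e_{l,k_m}\to0$. Lemma 2.4(3) then yields

$$p_{l,k_m}-P_{K_l}w_{l,k_m}\to0.$$

By another induction on $l$, the difference between the ball run and the exact run at $x_{k_m}$ tends to zero. Thus $y_{k_m}-Ux_{k_m}\to0$. Together with $y_{k_m}-x_{k_m}\to0$, this completes the proof. ∎

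**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by the ball version of a dissipative scheme with $F\ne\emptyset$.*

1. *If the scheme is strictly dissipative, $\upsilon_k\in(0,1)$, $\upsilon_k\to0$ and $\sum\upsilon_k=\infty$, then $x_k\to P_Fu$ strongly.*
2. *If the scheme is strictly dissipative and $\upsilon_k\equiv0$, then $\{x_k\}$ converges weakly to a point of $F$.*
3. *Let $\upsilon_k\equiv0$. Suppose that there are $z\in F$, an index $l$ with $w_l^*\notin K_l$, and $A>0$ such that $\|y\|^2\le A(D+\|p_l\|^2)$ identically. Then $x_k\to z$ linearly.*

*Proof.* Fix $z\in F$ and put

$$G_k=2\theta\sum_l\omega_l\lambda_l^*\Phi_l(b_{l,k}),\qquad\beta=\min\Big\{\frac12,\frac\varepsilon{2\theta\kappa}\Big\}.$$

Insert (3.4) into (3.5), and use $G_k\le\theta\kappa\sum_l\omega_l\lambda_l^*\|b_{l,k}-p_l^*\|^2$. This gives

$$\|y_k-z\|^2+G_{k+1}+D_k+\frac\varepsilon2\sum_l\omega_l\lambda_l^*\|p_{l,k}-p_l^*\|^2\le\|x_k-z\|^2+(1-\beta)G_k. \tag{3.6}$$

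To keep track of past values of $D_k$, define $E_0=0$ and $E_{k+1}=(1-\beta)E_k+\frac12D_k$. Set

$$Z_k=G_k+E_k,\qquad V_k=\|x_k-z\|^2+\Big(1-\frac\beta2\Big)Z_k,\qquad\phi_k=\frac\beta2Z_k+\frac12D_k.$$

Then (3.6) implies

$$0\le\|y_k-z\|^2+Z_{k+1}\le V_k-\phi_k. \tag{3.7}$$

For $1\le t\le k$, we have $E_k\ge\frac12(1-\beta)^{t-1}D_{k-t}$. Hence $\phi_{k_m}\to0$ implies $D_{k_m-t}\to0$ for every fixed $t\ge0$.

(1) Take $z=P_Fu$, and consider $k$ so large that $\upsilon_k\le\beta/2$. Convexity of the squared norm and (3.7) give

$$V_{k+1}\le(1-\upsilon_k)V_k+\upsilon_k\|u-z\|^2.$$

Thus $\{x_k\}$ is bounded. With $\mu_k=2\langle u-z,x_{k+1}-z\rangle$, we also have

$$\|x_{k+1}-z\|^2\le(1-\upsilon_k)\|y_k-z\|^2+\upsilon_k\mu_k.$$

It follows that

$$V_{k+1}\le(1-\upsilon_k)(V_k-\phi_k)+\upsilon_k\mu_k.$$

This yields both inequalities of Lemma 2.2, with $\varphi_k=\upsilon_k\mu_k\to0$.

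If $\phi_{k_m}\to0$, Lemmas 3.5 and 2.1(2) show that every weak cluster point of $\{x_{k_m+1}\}$ lies in $F$. Since $z=P_Fu$, we obtain $\limsup_m\mu_{k_m}\le0$. Therefore $V_k\to0$.

(2) Here (3.7) gives $V_{k+1}\le V_k-\phi_k$. Thus $V_k$ converges, and $\phi_k$ and $Z_k$ tend to zero. It follows that $\|x_k-z\|$ converges for every $z\in F$. Lemma 3.5 gives $x_k-Ux_k\to0$, and Lemma 2.1 applies.

(3) Put $a=\min\{1,\varepsilon\omega_l\lambda_l^*/2\}/A>0$. By (3.6),

$$(1+a)\|x_{k+1}-z\|^2+G_{k+1}\le\|x_k-z\|^2+(1-\beta)G_k.$$

Hence $(1+a)\|x_k-z\|^2+G_k$ contracts at each step by the factor $\max\{(1+a)^{-1},1-\beta\}<1$. ∎

**Corollary 3.7.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 1. The set $\Omega$ may be empty.*

1. *If $\tau<2/\Lambda$, $\upsilon_k\in(0,1)$, $\upsilon_k\to0$ and $\sum\upsilon_k=\infty$, then $x_k\to P_Fu$ strongly.*
2. *If $\tau<2/\Lambda$ and $\upsilon_k\equiv0$, then $\{x_k\}$ converges weakly to a point of $F$.*
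3. *If $\tau\le2/\Lambda$, $\upsilon_k\equiv0$ and (1.5) holds, then $F$ consists of one point and $\{x_k\}$ converges to it linearly.*

*Proof.* Parts (1) and (2) follow from Lemma 3.3 and Theorem 3.6.

For (3), take any $z\in F$. If $Sz$ belonged to every $C_i$, then $z=Uz=Sz$, contradicting (1.5). Hence $Sz\notin C_l$ for some $l\in J_1$. The identity $y=p_l+\nu_l-\sum_i\alpha_i\nu_i$ and (3.2) give the inequality required in Theorem 3.6(3). Thus $x_k\to z$ linearly. Since $z\in F$ was arbitrary, $F=\{z\}$. ∎

**Remark 3.8.** The number $\kappa$ need not be known. Start with $\gamma=1$. Before each Step 3, halve $\gamma$ until (3.3) holds with $\varepsilon=1/4$ for every set. This test uses only function values and requires no new projection. It succeeds whenever $\gamma\le1/(2\kappa)$, so $\gamma$ is eventually constant. The inequality in (a2) was used only to obtain (3.3), so Theorem 3.6 and Corollary 3.7 remain valid for this self-adaptive choice.

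## 4. The Undamped Algorithm and the Threshold $\kappa=2$

We now take $\gamma=1$ and project exactly onto the output sets, which may be arbitrary nonempty closed convex sets. Each $C_i=\{c_i\le0\}$ is given by a function of class $\kappa$.

---

**Algorithm 2**

**Step 0.** Choose $\tau\in(0,2/\Lambda)$ and $x_0\in H$. Set $b_{i,0}=x_0$ for all $i$, and set $k=0$.

**Step 1.** Compute
$$b_{i,k+1}=P_{\widetilde C_i(b_{i,k})}Sx_k,\qquad x_{k+1}=\sum_i\alpha_ib_{i,k+1}.$$
Increase $k$ by one and repeat.

---

For $s=1$, this is $x_{k+1}=P_{\widetilde C(x_k)}Sx_k$. If also $r=1$ and $Q$ is a ball with its quadratic level function, it is the method of [17] with a constant step.

Write $w_k=Sx_k$, $d_{i,k}=b_{i,k+1}-b_{i,k}$ and $\nu_{i,k}=w_k-b_{i,k+1}$. Let $\lambda_{i,k}$ be the multiplier from Lemma 2.4(1). For $k\ge1$, put $\Delta x_k=x_k-x_{k-1}$ and $\Delta w_k=w_k-w_{k-1}$. By (2.1),

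$$c_i(b_{i,k+1})\le\tfrac{\kappa-1}2\|d_{i,k}\|^2. \tag{4.1}$$

Condition (a2) fails for $\gamma=1$ once $\kappa\ge4/3$. To go further, we compare consecutive steps.

**Lemma 4.1.** *For all $i$ and all $k\ge1$,*

$$\begin{aligned}\big(1+\lambda_{i,k}+(2-\kappa)\lambda_{i,k-1}\big)\|d_{i,k}\|^2&+\|\Delta w_k-d_{i,k}\|^2\\&\le\|\Delta w_k\|^2+(\kappa-1)\lambda_{i,k}\|d_{i,k-1}\|^2.\end{aligned} \tag{4.2}$$

*Proof.* Omit the index $i$. Apply Lemma 2.4(1) to step $k-1$ with $y=b_{k+1}$, and to step $k$ with $y=b_k$. By (2.1) and (4.1),

$$\langle\nu_{k-1},d_k\rangle\le\lambda_{k-1}\big(c(b_{k+1})-\tfrac12\|d_k\|^2\big)\le-\tfrac{2-\kappa}2\lambda_{k-1}\|d_k\|^2,$$

$$-\langle\nu_k,d_k\rangle=\lambda_k\big(c(b_k)-\tfrac12\|d_k\|^2\big)\le\tfrac{\lambda_k}2\big((\kappa-1)\|d_{k-1}\|^2-\|d_k\|^2\big).$$

Add these inequalities and use

$$2\langle\nu_{k-1}-\nu_k,d_k\rangle=\|d_k\|^2+\|\Delta w_k-d_k\|^2-\|\Delta w_k\|^2.\qquad∎$$

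**Theorem 4.2.** *If $\kappa\le2$, every sequence generated by Algorithm 2 converges weakly to a point of $F$. If (1.5) also holds, the convergence is strong, and it is linear when $\kappa<2$.*

*Conversely, for every $\kappa>2$ and every $\tau\in(0,2)$, there is an instance in $\mathbb R^2$ with $s=r=1$ and $\Lambda=1$ on which Algorithm 2 has an orbit of period two.*

*Proof.* The converse is Example 6.1. Assume that $\kappa\le2$.

*Step 1: the increments tend to zero.* Put $M_k=\max_i\|d_{i,k}\|^2$ and $\eta=2/(\tau\Lambda)-1>0$. Apply (3.1) to the difference of two exact output steps. Since $\Delta x_k=\sum_i\alpha_id_{i,k-1}$, we get

$$\|\Delta w_k\|^2+\eta\|\Delta w_k-\Delta x_k\|^2\le\|\Delta x_k\|^2\le\sum_i\alpha_i\|d_{i,k-1}\|^2\le M_{k-1}. \tag{4.3}$$

As $\kappa\le2$, inequality (4.2) implies

$$\big(M_{k-1}-\|\Delta w_k\|^2\big)+\|\Delta w_k-d_{i,k}\|^2\le(1+\lambda_{i,k})\big(M_{k-1}-\|d_{i,k}\|^2\big). \tag{4.4}$$

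The left-hand side is nonnegative, so $\{M_k\}$ is nonincreasing. Let $M$ be its limit. By (4.1), $c_i(b_{i,k+1})\le M_0/2$. Hence the base points, $\{x_k\}$ and $\{w_k\}$ are bounded. By Lemma 2.4(1), the multipliers are bounded too.

Choosing in (4.4) an index that attains $M_k$, we find that $\|\Delta w_k\|^2\to M$. Then (4.3) gives

$$\Delta w_k-\Delta x_k\to0,\qquad\|\Delta x_k\|^2\to M,\qquad\|d_{i,k}\|^2\to M\quad\text{for every }i.$$

Returning to (4.4), we obtain $\Delta w_k-d_{i,k}\to0$ for every $i$. Thus $\Delta x_{k+1}-\Delta x_k\to0$. For each fixed $N$, it follows that $\|x_{k+N}-x_k\|\to N\sqrt M$. Since $\{x_k\}$ is bounded, $M=0$.

*Step 2: comparison with a fixed point.* The set $F$ is nonempty by Lemma 2.1. For $z\in F$, put $p_i^*=P_{C_i}Sz$ and $\nu_i^*=Sz-p_i^*$, with multiplier $\lambda_i^*$. Lemma 2.4(2) and (4.1) give

$$2\langle\nu_{i,k}-\nu_i^*,b_{i,k+1}-p_i^*\rangle\ge\lambda_i^*\big(\|b_{i,k+1}-p_i^*\|^2-M_k\big).$$

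Expanding the left-hand side of $\|w_k-Sz\|^2\le\|x_k-z\|^2$ now yields

$$(1+\lambda_i^*)\|b_{i,k+1}-p_i^*\|^2+\|\nu_{i,k}-\nu_i^*\|^2\le\|x_k-z\|^2+\lambda_i^*M_k. \tag{4.5}$$

*Step 3: the case where (1.5) fails.* Let $F_0=(\bigcap_iC_i)\cap\operatorname{Fix}S\subseteq F$. For $z\in F_0$, all $\lambda_i^*$ and $\nu_i^*$ vanish. Averaging (4.5) gives

$$\|x_{k+1}-z\|^2+\sum_i\alpha_i\|\nu_{i,k}\|^2\le\|x_k-z\|^2.$$

Thus $\|x_k-z\|$ converges and $\nu_{i,k}\to0$. By Step 1, $x_k-Sx_k\to0$ and $x_k-b_{i,k+1}\to0$. Inequality (4.1), weak lower semicontinuity of $c_i$, and Lemma 2.1(2) place every weak cluster point in $F_0$. Weak convergence follows from Lemma 2.1(3).

*Step 4: the case where (1.5) holds.* As in Corollary 3.7, we have $\lambda_l^*>0$ for some $l$. By (4.5),

$$\|x_{k+1}-z\|^2\le\Big(\sum_i\frac{\alpha_i}{1+\lambda_i^*}\Big)\|x_k-z\|^2+M_k.$$

The coefficient is less than one and $M_k\to0$, so $x_k\to z$.

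Finally, let $\kappa<2$. By (4.5), $\nu_{l,k}\to\nu_l^*\ne0$. The radii of the balls are bounded, so $\liminf_k\lambda_{l,k}>0$. Inequality (4.2) implies

$$\|d_{i,k}\|^2\le\max\Big\{\frac{\|\Delta w_k\|^2}{1+(2-\kappa)\lambda_{i,k-1}},\ (\kappa-1)\|d_{i,k-1}\|^2\Big\}. \tag{4.6}$$

Hence there is $\zeta<1$ such that $\|d_{l,k}\|^2\le\zeta M_{k-1}$ for all large $k$. Applying (4.3) and (4.6) at step $k+1$ gives

$$M_{k+1}\le\max\{1-\alpha_l(1-\zeta),\ \kappa-1\}\,M_{k-1}.$$

Since $\|x_{k+1}-x_k\|\le\sqrt{M_k}$, the convergence is linear. ∎

## 5. Application to the Cyclic Projection Method

For bounded closed convex sets $K_1,\dots,K_n\subseteq H$ with no common point, cyclic projections approach a *cycle*. This is a tuple with $p_l^*=P_{K_l}p_{l-1}^*$ and $p_0^*=p_n^*$. The convergence theory for exact projections goes back to Gubin, Polyak and Raik [9]. For $n\ge3$, cycles have no general variational characterization [2], so there is no general objective to which a descent method could be applied. Theorem 3.6 does not need one.

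**Theorem 5.1.** *Let $K_1,\dots,K_n$ and $\gamma$ satisfy Assumption 3.1, and suppose that $\bigcap_lK_l=\emptyset$. From arbitrary $x_0$ and $b_{l,0}$, define $p_{0,k}=x_k$,*

$$p_{l,k}=P_{\widetilde K_l(b_{l,k})}p_{l-1,k},\qquad b_{l,k+1}=b_{l,k}+\gamma(p_{l,k}-b_{l,k})\qquad(1\le l\le n),$$

*and $x_{k+1}=p_{n,k}$. Then $(p_{1,k},\dots,p_{n,k})$ converges linearly to the unique cycle of the exact projections.*

*Proof.* Take $w_1=x$, $w_l=p_{l-1}$ for $l\ge2$, $y=p_n$ and $\omega_l=1$. Telescoping gives $D=\sum_l\|\nu_l\|^2$. The operator $U=P_{K_n}\cdots P_{K_1}$ has a fixed point $z$ by Lemma 2.1.

Since the sets have no common point, $w_l^*\notin K_l$ for some $l$. As $y=p_l-\sum_{l'>l}\nu_{l'}$, Theorem 3.6(3) shows that $x_k\to z$ linearly. In particular, $z$ is unique. The proof of that theorem and (3.6) show that $D_k\to0$ linearly. The conclusion follows from

$$p_{l,k}-p_l^*=x_k-z-\sum_{l'\le l}(\nu_{l',k}-\nu_{l'}^*).\qquad∎$$

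## 6. Examples

In both examples, $H=\mathbb R^2$, $s=1$, $\upsilon_k\equiv0$ and $\gamma\in(0,2)$. The input set is $C=\{c\le0\}$, where

$$c(\xi_1,\xi_2)=\tfrac12(\xi_1^2+\kappa\xi_2^2-1).$$

This function has strong convexity modulus exactly $1$ and condition number exactly $\kappa$. The output sets are compact intervals with their quadratic level functions, so they coincide with their balls and the output projections are exact.

We relax $C$ by (1.2), with $\varrho=1$ for balls or $\varrho=0$ for half-spaces. Denote the corresponding model by $m_b^\varrho$. Suppose that $\kappa\gamma(4-\gamma)>4\varrho$, and put

$$t=\sqrt{\frac3{\kappa\gamma(4-\gamma)-4\varrho}},\qquad b^\pm=(2,\pm\gamma t),\qquad x^\pm=(2,\pm(2-\gamma)t).$$

Since $x^\mp-b^\pm=(0,\mp2t)$, direct substitution gives

$$m_{b^\pm}^\varrho(x^\mp)=0,\qquad\nabla m_{b^\pm}^\varrho(x^\mp)=\big(2,\pm(\kappa\gamma-2\varrho)t\big),\qquad b^\pm+\gamma(x^\mp-b^\pm)=b^\mp. \tag{6.1}$$

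**Example 6.1.** *If $\kappa\gamma>2\varrho$, then for every $\tau\in(0,2)$ there is an instance with $r=1$ and $\Lambda=1$ that has an orbit of period two.*

The hypothesis implies $\kappa\gamma(4-\gamma)>4\varrho$, so (6.1) applies. Set

$$\lambda=\frac{2(2-\gamma)}{\kappa\gamma-2\varrho}>0,\qquad N=2+\frac{2\lambda}\tau,\qquad T(\xi_1,\xi_2)=\xi_1,\qquad Q=[N,N+2].$$

Then $F=\{(1,0)\}$, and

$$Sx^\pm-x^\mp=\big(2\lambda,\pm2(2-\gamma)t\big)=\lambda\nabla m_{b^\pm}^\varrho(x^\mp).$$

By (6.1), $x^\mp$ is the projection of $Sx^\pm$ onto the relaxed set built at $b^\pm$. The state therefore alternates between $(x^+,b^+)$ and $(x^-,b^-)$.

For $\varrho=\gamma=1$, we have $x^\pm=b^\pm$, and the hypothesis is $\kappa>2$. This proves the converse in Theorem 4.2. For instance, $\kappa=3$, $\tau=1$ and $Q=[6,8]$ give the cycle $(2,\pm\sqrt{3/5})$.

For $\varrho=0$, the hypothesis holds for every $\gamma$, even when $C$ is the unit disc. With $\kappa=\gamma=\tau=1$ and $Q=[6,8]$, the half-space method alternates between $(2,1)$ and $(2,-1)$.

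**Example 6.2.** *If $\kappa\gamma(4-\gamma)>4$, the conclusion of Corollary 3.7(3) can fail.*

Take $\varrho=1$, $r=3$ and $\delta_j=1/3$. Let $T_1$ be the first coordinate and $T_2=T_3$ the second, with

$$Q_1=[2,4],\qquad Q_2=[2t,2t+2],\qquad Q_3=-Q_2.$$

Then $\Lambda=2/3$. For $\tau=2/\Lambda=3$,

$$S(\xi_1,\xi_2)=(P_{Q_1}\xi_1,-\xi_2)\qquad\text{whenever }|\xi_2|\le2t.$$

Every fixed point of $S$ has first coordinate in $[2,4]$, so (1.5) holds. However, $Sx^\pm=x^\mp$, and this point lies in $\widetilde C(b^\pm)$ by (6.1). Algorithm 1 again alternates between $(x^+,b^+)$ and $(x^-,b^-)$.

**Remark 6.3.** The threshold $\kappa=2$ is exact for Algorithm 2, including the boundary case. The bound $\gamma^*$ is exact for Corollary 3.7(3), apart from the case $\gamma=\gamma^*$, which we do not decide. For $\tau<2/\Lambda$ and with all sets relaxed, the unanchored Algorithm 1 converges weakly when $\gamma<\gamma^*$ and can cycle when $\gamma>2/\kappa$. These two bounds differ by a factor less than two, and we leave the range between them open.
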